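# On the Cost of Enforcing the Rank in CUR Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case Frobenius error of the CUR approximation $CU_r^\dagger R$ when its rows and columns are chosen optimally and are not rescaled. For $n\times n$ matrices, target rank $k$, and a budget of $p\ge 100k$ rows and as many columns with $n/p\le k$, truncating the intersection at rank $k$ loses a factor of order $n/p$ against the truncated SVD. Allowing truncation ranks up to $1.1k$ reduces the loss to order $(n/p)^{1/4}$. Both orders are sharp, and both results extend to rectangular matrices.**

## I. Introduction

Many data matrices are close to a matrix of low rank $k$, and it is often useful to describe them by a few of their own columns and rows. The CUR approximation does this with a column submatrix $C$, a row submatrix $R$, and their intersection $U$. When more than $k$ columns and rows are kept, noise typically raises the rank of $U$. The usual remedy is to form $CU_k^\dagger R$, where $U_k$ is the truncated Singular Value Decomposition (SVD) of $U$.

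Hamm and Huang [14] gave perturbation estimates for this approximation. They also computed the error of $CU_r^\dagger R$ as a function of $r$, for Gaussian noise and randomly chosen indices. It was smallest near $r=k$, where it came close to the error obtained with the middle matrix $C^\dagger AR^\dagger$. These observations raise two questions about arbitrary matrices:

- With the best possible rows and columns, how accurate can $CU_k^\dagger R$ be guaranteed to be?
- Is $r=k$ still the right place to truncate?

We answer the first up to absolute constants whenever the row and column budgets are at least $3k$, and we identify the leading constant in a wide range. The answer to the second is no. In the square setting of the abstract, ten percent of extra rank replaces the worst-case loss by its fourth root.

## II. Worst-Case Error of CUR Approximations

Matrices are real, $\|\cdot\|$ is the spectral or Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $M_I=M(I,:)$ for an index set $I$. For an integer $r$, $M_r$ is a truncated SVD of order $r$, with $M_r=M$ if $r\ge\operatorname{rank}M$. The symbol $\lesssim$ hides an absolute constant.

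Fix $k\ge1$ and budgets $2k<p\le m$ and $2k<q\le n$, and put
$$a=m/p,\qquad b=n/q.$$
Sets $I\subset[m]$ and $J\subset[n]$ are *admissible* if $|I|\le p$ and $|J|\le q$. Given $A\in\mathbb R^{m\times n}$, let $C=A(:,J)$, $R=A(I,:)$ and $U=A(I,J)$. For $t\ge k$, define
$$\Gamma(t)=\sup_{\operatorname{rank}A>k}\ \min_{\substack{I,J\text{ admissible}\\ r\le t}}\frac{\|A-CU_r^\dagger R\|_F^2}{\|A-A_k\|_F^2}.$$
Our bounds hold however ties in the SVD of $U$ are broken.

**Theorem II.1.** *Let $\delta=\sqrt{2k}/(\sqrt{\min\{p,q\}}-\sqrt{2k})$. Then*
$$\min\{k,a/4\}\min\{k,b/4\}\le\Gamma(k)\le(1+\delta)^9\min\{k+1,a\}\min\{k+1,b\}.$$
*If $w=(\max\{a,b\}/k)^{1/3}\le1$, then also $\Gamma(k)\ge e^{-4w}ab$.*

In particular, $\Gamma(k)=(1+o(1))\,mn/(pq)$ when $a,b=o(k)$ and $k=o(\min\{p,q\})$.

**Theorem II.2.** *If $p,q\ge100k$, then*
$$\sqrt{\min\{a,b,k\}}\ \lesssim\ \Gamma(1.1k)\ \lesssim\ \sqrt{\min\{a,b,k^2\}}.$$
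*The upper bound is attained by $CU^\dagger R$ with $\min\{|I|,|J|\}\le1.1k$.*

The two sides match when $\min\{a,b\}\le k$. Note that $\Gamma$ is a ratio of *squared* errors.

Let us compare these statements with earlier work. Zamarashkin and Osinsky [20] showed that some $k\times k$ intersection gives
$$\|A-CU^{-1}R\|_F^2\le(k+1)^2\|A-A_k\|_F^2. \tag{1}$$
For $k$ columns and $p$ rows, de Hoog and Hegland [6] obtained a factor decreasing linearly from $(k+1)^2$ at $p=k$ to $k+1$ at $p=m$. With oversampling on both sides, [15, Cor. 5.3] gives a squared factor $O(k^2ab)$ under a lower bound on $\sigma_k$. Theorem II.1 removes both that assumption and the factor $k^2$. The estimates of Park and Nakatsukasa [17] for $CU^\dagger R$ contain $\|X_I^\dagger\|$, where $X$ is an orthonormal basis for the range of $C$. Its square can be at least $a$ for every admissible $I$, so these estimates cannot yield the $\sqrt a$ of Theorem II.2.

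As for lower bounds, Epperly [12, Thm. 10.8] showed that, for prescribed columns, unweighted row oversampling can lose a factor $1.5$ against projection onto those columns. Unweighted least squares with $d$ features is known to lose a factor $d+1$ for any fixed budget of at least $d$ rows when the data set may be arbitrarily large; see [3, Sec. 1] and the references there. Rescaled samples and other middle matrices do achieve relative error $1+\varepsilon$ [4], [11], and our lower bounds do not apply to them.

## III. Row Selection

We first need an unweighted selection lemma. The case $E=0$ is essentially in [1], and weighted estimates with an additive term appear in [5]. The proof uses the barrier method [2], applied to principal submatrices as in [18].

**Lemma III.1.** *Let $X\in\mathbb R^{m\times d}$ with $d\ge0$, let $E\in\mathbb R^{m\times n}$ and $h>0$, and let $p$ be an integer with $d+h<p\le m$. Put*
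$$\delta=\frac{\sqrt{d+h}}{\sqrt p-\sqrt{d+h}},\qquad \alpha=(1+\delta)^2\frac mp.$$
*There is a set $I$ of size $p$ such that every $y=Xc+Ez$ satisfies*
$$\|y\|^2\le\alpha\|y_I\|^2+\frac{\delta}{h}\|E\|_F^2\|z\|^2.$$

*Proof.* We may assume $p<m$. We may also assume that $X$ has orthonormal columns and $X^TE=0$, since projecting $E$ only decreases its norm. Set $\lambda=(d+h)/(\delta m)$, $\nu=\lambda\|E\|_F^2/h$, and
$$W=[X,\ E(E^TE+\nu\,\mathrm{Id})^{-1/2}],\qquad G=WW^T,$$
omitting the second block if $E=0$. At most $d$ eigenvalues of $G$ equal $1$. The others have the form $\sigma^2/(\sigma^2+\nu)$, with $\sigma$ a nonzero singular value of $E$, or are zero. Hence
$$\operatorname{tr}\big((1+\lambda)\mathrm{Id}-G\big)^{-1}\le m+\frac{d+h}{\lambda}=(1+\delta)m=:\psi .$$

Suppose $M\succ0$ has order at least two and $\operatorname{tr}M^{-1}\le\psi$. Then $M'=M-\psi^{-1}\mathrm{Id}\succ0$. With $K=(M')^{-1}$, Cauchy–Schwarz gives
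$$(\operatorname{tr}K)^2\le\operatorname{tr}M^{-1}\cdot\operatorname{tr}(MK^2)\le\psi\operatorname{tr}K+\operatorname{tr}K^2 .$$
Deleting row and column $i$ of $M'$ leaves a matrix whose inverse has trace $\operatorname{tr}K-(K^2)_{ii}/K_{ii}$. For some $i$, this is at most $\operatorname{tr}K-\operatorname{tr}K^2/\operatorname{tr}K\le\psi$.

Repeat this step $p$ times, starting from $(1+\lambda)\mathrm{Id}-G$, and let $I$ be the set of deleted indices. Then
$$\|G(I^c,I^c)\|\le1+\lambda-p/\psi=1-1/\alpha.$$
Now $y=Wv$ for a vector with $\|v\|^2=\|y\|^2+\nu\|z\|^2$, so $\|y_{I^c}\|^2\le(1-1/\alpha)(\|y\|^2+\nu\|z\|^2)$. Rearranging and using $\alpha\lambda=\delta$ completes the proof. □

By replacing rows with zeros or appending zero rows, we may apply the lemma to any collection of at most $m$ rows, obtaining $|I|\le p$.

For orthonormal $X$ and $p\ge 3d$, the lemma gives $\|X_I^\dagger E_I\|_F^2\lesssim a\|E\|_F^2$. The next proposition does much better when $E$ is spread over many directions, and it is the main step toward Theorem II.2. We first choose rows on which $E$ can be fitted cheaply, leaving about $j$ directions poorly determined. We then repair those directions using only $O(j)$ expensive rows.

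**Proposition III.2.** *Let $X\in\mathbb R^{m\times d}$ have orthonormal columns, let $E\in\mathbb R^{m\times n}$, and let $88d\le p\le m$. For each integer $1\le j\le d$, there is a set $I$ with $|I|\le p$ such that $X_I$ has rank $d$ and*
$$\|X_I^\dagger E_I\|_F^2\lesssim\frac dj\|E\|_F^2+\frac mp\,j\,\|E\|^2 .$$

*Proof.* Write $x_i^T$ for the rows of $X$ and $G_K=X_K^TX_K$. Set
$$p_0=\lfloor p/11\rfloor\ge8d,\qquad\theta=\frac{p_0}{4m},\qquad\rho=\frac{\theta d}{j},\qquad\Delta=\rho\|E\|_F^2 .$$
By Lemma III.1 with $h=d$ and zero second matrix, every $L\subset[m]$ contains a set $K$ with $|K|\le p_0$ and $G_K\succeq\theta G_L$. Taking $L=[m]$ proves the claim if $\rho\ge1$ or $E=0$, so assume otherwise.

*Step 1: rows with little noise.* Let $H$ index the rows of $E$ whose squared norm exceeds $\Delta/p_0$. Then $\rho|H|\le p_0$. Choose $I_1\subset H^c$ with $|I_1|\le p_0$ and $G_{I_1}\succeq\theta G_{H^c}$. We have
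$$\|E_{I_1}\|_F^2\le\Delta,\qquad\Lambda:=G_{I_1}+\theta G_H\succeq\theta\,\mathrm{Id}. \tag{2}$$
For $K\supset I_1$, define
$$F(K)=\min_W\ \|(E-XW)_K\|_F^2+\theta\|X_HW\|_F^2 .$$

Adding one index to $K$ increases $F$ by at most $\|E\|^2$. Indeed, $F(K)$ is the squared Frobenius norm of the projection of $\binom{E}{0}$ onto
$$\Big\{\tbinom{y}{y'}:\ \operatorname{supp}y\subset K,\quad X^Ty+\sqrt\theta X_H^Ty'=0\Big\}.$$
These spaces are nested, and each added index raises the dimension by at most one.

*Step 2: a determinantal sample.* We use the regularized determinantal distribution of [7]. Draw $I_2\subset H$ with probability proportional to
$$\det(\Lambda+G_{I_2})\,\rho^{|I_2|}(1-\rho)^{|H|-|I_2|}.$$
Put $M=\Lambda+G_{I_2}$ and $\bar M=\Lambda+\rho G_H$. Every minor of a matrix $M_0+\sum_i\xi_iz_iz_i^T$ is affine in each $\xi_i$. For independent Bernoulli variables $\xi_i$, its mean is therefore the same minor of the mean matrix. This has three consequences.

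First, applied to cofactors, it gives $\mathbb EM^{-1}=\bar M^{-1}$. Thus
$$\mathbb E\operatorname{tr}(\theta G_HM^{-1})\le\theta d/\rho=j.$$
Second, $\mathbb P(i\in I_2)=\rho\big(1+(1-\rho)x_i^T\bar M^{-1}x_i\big)$ for $i\in H$, so
$$\mathbb E|I_2|\le\rho|H|+d\le2p_0.$$
Third, each column of $E$ contributes to $F(I_1\cup I_2)$ a Schur complement, namely a bordered Gram determinant divided by $\det M$. Hence
$$\mathbb EF(I_1\cup I_2)=\min_W\ \|(E-XW)_{I_1}\|_F^2+\rho\|(E-XW)_H\|_F^2+\theta\|X_HW\|_F^2\le2\Delta,$$
where the inequality follows by taking $W=0$.

Dividing each of the three quantities by its bound and adding shows that some $I_2$ satisfies
$$\operatorname{tr}(\theta G_HM^{-1})\le3j,\qquad|I_2|\le6p_0,\qquad F(I_1\cup I_2)\le6\Delta. \tag{3}$$
Fix it, let $W_0$ attain $F(I_1\cup I_2)$, and set $Y=E-XW_0$. Since $\theta\le\rho$,
$$\theta\|Y_H\|_F^2\le2\theta\|E\|_F^2+2\theta\|X_HW_0\|_F^2\le14\Delta. \tag{4}$$

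*Step 3: the repair.* Order $H$ by decreasing row norm of $Y$. Cut it into consecutive blocks $H_1,H_2,\dots$ of size $\ell=\lceil24j/\theta\rceil$, the last possibly shorter. Apply Lemma III.1 to each block, with empty first matrix, second matrix $X_{H_i}M^{-1/2}$, $h=6j$, and budget $24j$. This gives $K_i\subset H_i$ with $|K_i|\le24j$ and
$$G_{H_i}\preceq\frac{8}{\theta}G_{K_i}+\frac{\operatorname{tr}(G_{H_i}M^{-1})}{6j}M .$$
Let $I=I_1\cup I_2\cup\bigcup_iK_i$. Then $|I|\le7p_0+\theta|H|+24j\le11p_0\le p$. Summing over the blocks and using (3) gives $\theta G_H\preceq8G_I+M/2$. Since $M\preceq G_I+\theta G_H$, we obtain
$$18\,G_I\succeq M\succeq\theta\,\mathrm{Id}. \tag{5}$$

For $i\ge2$, the ordering gives $\|Y_{K_i}\|_F^2\le\theta\|Y_{H_{i-1}}\|_F^2$. Testing with $W_0$ and using (3) and (4), we find that $F$ is at most $20\Delta$ on $I_1\cup I_2\cup\bigcup_{i\ge2}K_i$. Adding $K_1$ one index at a time yields
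$$F(I)\le20\Delta+24j\|E\|^2 .$$

*Step 4: conclusion.* Let $W$ attain $F(I)$. By (2),
$$\theta\|W\|_F^2\le\|X_{I_1}W\|_F^2+\theta\|X_HW\|_F^2\le2\Delta+2F(I).$$
By (5), $X_I$ has rank $d$ and $\|X_I^\dagger\|^2\le18/\theta$. Since $X_I^\dagger E_I=W+X_I^\dagger(E-XW)_I$, it follows that
$$\|X_I^\dagger E_I\|_F^2\lesssim(\Delta+j\|E\|^2)/\theta,$$
which is the claim. □

## IV. Upper Bounds

Throughout this section, $\tau=\|A-A_k\|_F$. We will use a standard identity. If $X$ is an orthonormal basis for the range of $C$ and $X_I$ has full column rank, then $CU^\dagger=XX_I^\dagger$. With $E=A-XX^TA$, this gives
$$A-CU^\dagger R=E-XX_I^\dagger E_I. \tag{6}$$
Recall also that $\|\mathrm{Id}-K\|=\|K\|$ for an idempotent $K\ne0,\mathrm{Id}$.

The following lemma converts the conclusion of Lemma III.1 into a Frobenius estimate without losing a constant.

**Lemma IV.1.** *Let $F=F_0+E$ with $\operatorname{rank}F_0\le k$. Suppose $\|Fz\|^2\le\alpha\|F_Iz\|^2+\mu\|z\|^2$ for all $z$, where $\alpha\ge1$ and $\mu\ge0$. Then every idempotent $K$ satisfies*
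$$\|F-FK\|_F^2\le\alpha\|F_I-F_IK\|_F^2+\|E_{I^c}\|_F^2+\mu\big(k+\|K\|_F^2-\operatorname{rank}K\big).$$

*Proof.* Let $V$ be the orthogonal projection onto the sum of the row spaces of $F_0$ and $K$. Put $V'=\mathrm{Id}-V$ and $N=\mathrm{Id}-K$. The hypothesis and the identity $FNV'=EV'$ give
$$\|FNV\|_F^2\le\alpha\|F_INV\|_F^2+\mu\|V-K\|_F^2,\qquad\|FNV'\|_F^2\le\|F_INV'\|_F^2+\|E_{I^c}\|_F^2 .$$
Add these inequalities, and use $\|V-K\|_F^2=\operatorname{rank}V-2\operatorname{rank}K+\|K\|_F^2$ together with $\operatorname{rank}V\le k+\operatorname{rank}K$. □

*Proof of the upper bound in Theorem II.1.* By transposition, assume $b\le a$. Put $\alpha=(1+\delta)^2a$, $\beta=(1+\delta)^2b$, $\mu=\delta\tau^2/k$ and $E=A-A_k$. Apply Lemma III.1, with $h=k$, to the leading $k$ left singular vectors of $A$ and to $E$. This gives $I$ with
$$\|Az\|^2\le\alpha\|Rz\|^2+\mu\|z\|^2\quad\text{for all }z.$$
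Let $Q\in\mathbb R^{n\times k}$ contain the leading right singular vectors of $R$. Since $\|R-R_k\|_F\le\tau$, a second application, to $Q$ and $(R-R_k)^T$, gives $J$ with
$$\|R^Tz\|^2\le\beta\|U^Tz\|^2+\mu\|z\|^2\quad\text{for all }z,\qquad\sigma_k(Q_J)^2\ge1/\beta .$$

We claim that $\|U_k^\dagger R\|\le2\beta$. Let $\Pi=\mathrm{Id}(:,J)$ and $M=(Q_J^T)^\dagger Q^T$. The matrix $\Pi M$ is idempotent, has norm at most $\sqrt\beta$, and satisfies $Q^T\Pi M=Q^T$. Thus
$$R=UM+(R-R_k)(\mathrm{Id}-\Pi M).$$
If $\sigma_k(R)=0$, the second term vanishes and the claim follows. Otherwise, projecting $U$ onto the leading left singular space of $R$ shows that $\sigma_k(U)\ge\sigma_k(R)/\sqrt\beta$. Therefore
$$\|U_k^\dagger R\|\le\sqrt\beta+\sqrt\beta\,\frac{\sigma_{k+1}(R)}{\sigma_k(U)}\le2\beta .$$

Apply Lemma IV.1 to $R^T=((A_k)_I)^T+E_I^T$ and the orthogonal projection $P=UU_k^\dagger$. Since $\|U-U_k\|_F\le\|E(I,J)\|_F$,
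$$\|R-PR\|_F^2\le\beta\|U-U_k\|_F^2+\|E(I,J^c)\|_F^2+k\mu\le\beta\|E_I\|_F^2+\delta\tau^2 .$$
Apply it again to $A$ and the idempotent $K=\Pi U_k^\dagger R$. Here $RK=PR$, $\operatorname{rank}K\le k$ and $\|K\|\le2\beta$, so
$$\|A-CU_k^\dagger R\|_F^2\le\alpha\beta\|E_I\|_F^2+\alpha\delta\tau^2+\|E_{I^c}\|_F^2+4\delta\beta^2\tau^2\le(1+5\delta)\alpha\beta\tau^2 .$$
Hence $\Gamma(k)\le(1+\delta)^9ab$.

Next, by [10] there are $k$ columns with $\|A-CC^\dagger A\|_F^2\le(k+1)\tau^2$. For an orthonormal basis $X$ of their span, Lemma III.1 gives $I$ with $X_I^TX_I\succeq\mathrm{Id}/\alpha$. The right side of (6) is the image of $A-CC^\dagger A$ under an idempotent of norm at most $\sqrt\alpha$. Thus $\Gamma(k)\le(k+1)\alpha$, and likewise $\Gamma(k)\le(k+1)\beta$. Combining these three bounds with (1) proves the result. □

*Proof of the upper bound in Theorem II.2.* By (1) and transposition, assume $k\ge10$ and $a\le b$. Let $r=\lfloor1.1k\rfloor$ and $h=(r-k)/2\ge k/40$. Apply Lemma III.1, with budget $r$, to the leading $k$ right singular vectors of $A$ and to $(A-A_k)^T$. We obtain $r$ columns such that $\|A^Tz\|^2\lesssim\tau^2\|z\|^2/k$ whenever $C^Tz=0$. Hence $E=A-CC^\dagger A$ satisfies
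$$\|E\|^2\lesssim\tau^2/k,\qquad\|E\|_F^2\le k\|E\|^2+\sum_{i>k}\sigma_i(A)^2\lesssim\tau^2 .$$
If $C=0$, we are done. Otherwise let $X$ be an orthonormal basis for its range, with $d\le1.1k$ columns. By (6), it suffices to bound $\|X_I^\dagger E_I\|_F^2$.

If $a\le k^2$, use Proposition III.2 with $j=\lceil d/\sqrt a\rceil$. It gives
$$\|X_I^\dagger E_I\|_F^2\lesssim(\sqrt a+a/k)\tau^2\lesssim\sqrt a\,\tau^2 .$$
If $a>k^2$, use volume sampling [8]: choose $d$ rows with probability $\det(X_I)^2$. Cramer's rule and the Cauchy–Binet formula give $\mathbb E\|X_I^{-1}E_I\|_F^2\le d\|E\|_F^2\lesssim k\tau^2$. □

## V. Lower Bounds

Our examples split a row into many small copies, a device used in [9] and [12]. We apply it to rows and columns together, and describe each example through the inverse of a small core matrix.

Let $s\ge1$ and $g<N=k+s\le\min\{m,n\}$. Call the first $g$ coordinates of $\mathbb R^N$ *heavy* and the others *light*. Define $\Phi\in\mathbb R^{m\times N}$ to have one row $e_i^T$ for each heavy $i$, and $m'=\lfloor(m-g)/(N-g)\rfloor$ rows $e_i^T/\sqrt{m'}$ for each light $i$. Any remaining rows are zero. Define $\Psi\in\mathbb R^{n\times N}$ in the same way. Both have orthonormal columns.

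Given $I$ and $J$, the matrices $S=\Phi_I^T\Phi_I$ and $T=\Psi_J^T\Psi_J$ are diagonal, and we call their diagonal entries *weights*. A heavy weight is $0$ or $1$, and a light weight is the fraction of copies selected.

**Lemma V.1.** *Let $k\le t<N$, and let $B\in\mathbb R^{N\times N}$ have rank at least $s$. There are admissible $I,J$, an integer $\ell\ge N-t$, and matrices $P,Q\in\mathbb R^{N\times\ell}$ with orthonormal columns whose ranges $\mathcal U,\mathcal V$ satisfy*
$$\ker S\subset\mathcal U,\qquad\ker T\subset\mathcal V,\qquad S\mathcal U\subset B^T\mathcal V,\qquad T\mathcal V\subset B\mathcal U. \tag{7}$$
*Moreover, $Q^TBP$ is invertible and*
$$\|(Q^TBP)^{-1}\|_F^2\le\Gamma(t)\sum_{i\le s}\sigma_i(B)^{-2}. \tag{8}$$
*If $\ell=1$ and $B$ has positive entries, then $P$ and $Q$ may be taken nonnegative.*

*Proof.* Suppose first that $B$ is invertible. Let $A=\Phi B^{-1}\Psi^T$, and choose optimal $I,J,r$. Put $Z=\Psi_J^TU_r^\dagger\Phi_I$ and $D=B^{-1}-B^{-1}ZB^{-1}$. Then $A-CU_r^\dagger R=\Phi D\Psi^T$, so $\|D\|_F^2$ is at most the right side of (8).

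Since $U=\Phi_IB^{-1}\Psi_J^T$, we have
$$ZB^{-1}Z=Z,\qquad SB^{-1}Z=\Phi_I^TUU_r^\dagger\Phi_I,\qquad ZB^{-1}T=\Psi_J^TU_r^\dagger U\Psi_J .$$
With $\ell=N-\operatorname{rank}U_r$, it follows that:

- $DBD=D$ and $\operatorname{tr}(DB)=\ell$;
- $SDB$ and $BDT$ are symmetric;
- $DB$ is the identity on $\ker S$, and $(BD)^T$ is the identity on $\ker T$.

These properties and the bound on $\|D\|_F$ imply (7) and (8) without further use of the invertibility of $B$. Indeed, $DB$ and $(BD)^T$ are idempotents of rank $\ell$, with ranges $\mathcal U=\operatorname{range}D$ and $\mathcal V=\operatorname{range}D^T$. Taking ranges in $SDB=B^TD^TS$ and $TD^TB^T=BDT$ gives the last two inclusions in (7). Finally, $DBD=D$ forces $D=P(Q^TBP)^{-1}Q^T$.

Suppose also that $\ell=1$ and $B$ is positive. If $S$ is singular, $P$ is a coordinate vector up to sign, and similarly for $T$ and $Q$. If exactly one of $S,T$ is singular, (7) shows that the other vector has constant sign. If neither is singular, then $U-U_r=\Phi_ID\Psi_J^T$ shows that $S^{1/2}P$ and $T^{1/2}Q$ span last singular directions of $S^{1/2}B^{-1}T^{1/2}$. They thus span leading singular directions of its positive inverse, and have constant sign by Perron–Frobenius. In all cases $D$ is entrywise nonnegative.

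For singular $B$, apply the above to $B+\varepsilon\,\mathrm{Id}$ and let $\varepsilon\downarrow0$. The matrices $D$ stay bounded, because $\Gamma(t)<\infty$ by (1). Along a subsequence, $I,J,\ell$ are fixed and $D$ converges. The three properties, the norm bound, and nonnegativity all pass to the limit. □

*Proof of the lower bounds in Theorem II.1.* Take $s=1$ and $g=t=k$. If $S$ is invertible, all heavy rows have been selected, so
$$S=\operatorname{diag}(1,\dots,1,1/\gamma),\qquad\gamma\ge\frac{m-k}{p-k}\ge a. \tag{9}$$
The same holds for $T$ with $b$ in place of $a$. Write $f=k^{-1/2}(1,\dots,1,0)^T$ and $e=e_{k+1}$. When $\ell=1$, write $u=P$ and $v=Q$.

For the first bound, let $x=\sqrt{1-\zeta}\,f+\sqrt\zeta\,e$ with $\zeta=1/(a+1)$. Define $y$ similarly using $b$, and take $B=yx^T$. Then $\ell=1$, and (8) gives $\Gamma(k)\ge(x^Tu)^{-2}(y^Tv)^{-2}$.

If $S$ is singular, $u$ is a coordinate vector up to sign, so $(x^Tu)^{-2}\ge\min\{k,a+1\}$. Otherwise $u$ is parallel to $S^{-1}x$, and
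$$(x^Tu)^{-2}=1+\frac{\zeta(1-\zeta)(\gamma-1)^2}{(1+\zeta(\gamma-1))^2}\ge\frac{(a+1)^2}{4a}\ge\frac a4,$$
since the expression increases with $\gamma\ge a$. The same reasoning applies to $v$, which proves the first bound.

For the second bound, put $\chi=w^{3/2}$ and $z=1+w$, and take the positive matrix
$$B=\begin{bmatrix}f&e/\sqrt b\end{bmatrix}\begin{bmatrix}1&\chi\\ \chi&z\end{bmatrix}\begin{bmatrix}f&e/\sqrt a\end{bmatrix}^T .$$
It has rank two, $\sigma_1(B)\ge1$, and $\sigma_1(B)\sigma_2(B)\le z/\sqrt{ab}$. If $\ell=2$, then (8) gives $\Gamma(k)\ge ab/z^2$, which suffices. Otherwise $u,v\ge0$ and $\Gamma(k)\ge(v^TBu)^{-2}$.

Set $u_1=f^Tu$, $u_2=e^Tu/\sqrt a$, $v_1=f^Tv$ and $v_2=e^Tv/\sqrt b$. Then $u_2\le a^{-1/2}$, $v_2\le b^{-1/2}$, and
$$v^TBu=u_1v_1+\chi(u_1v_2+u_2v_1)+zu_2v_2 .$$
Unless $u$ is a heavy coordinate vector, either $u=e$ or $u$ is parallel to $S^{-1}B^Tv$. In both cases $u_2>0$, and (9) gives
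$$\frac{u_1}{u_2}\le\frac{v_1+\chi v_2}{\chi v_1+zv_2}\le\frac1\chi. \tag{10}$$
The symmetric statement holds for $v$. There are three cases.

- If neither vector is a heavy coordinate vector, the larger ratio $\xi$ among $u_1/u_2$ and $v_1/v_2$ satisfies $\xi\le(\xi+\chi)/z$. Thus $\xi\le\sqrt w$ and $v^TBu\le(1+2w+2w^2)/\sqrt{ab}$.
- If only $u$ is one, then (10) for $v$ and $k\chi^2\ge a$ give $v^TBu\le(\chi^{-1}+\chi)/\sqrt{kb}\le(1+w^3)/\sqrt{ab}$. The case of $v$ is symmetric.
- If both are, then $v^TBu=1/k\le1/\sqrt{ab}$.

In every case $v^TBu\le e^{2w}/\sqrt{ab}$, as required. □

Note that taking $\zeta=1/(k+1)$ on both sides of the first example, together with (1), shows that $\Gamma(k)\to(k+1)^2$ as $a,b\to\infty$ with $k$ fixed. For large enough matrices, a fixed amount of oversampling therefore gives essentially no worst-case gain.

The preceding examples have rank $k+1$, so raising the truncation rank by one defeats them. For Theorem II.2 we use a random core, and we need three facts about standard Gaussian matrices $G$.

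- If $G$ is $4s\times s$, then $\|G\|\le4\sqrt s$ with probability at least $1-e^{-s/2}$ [13, Props. 10.1 and 10.3].
- If $G$ is $2s\times s$, $s\ge4$ and $\xi\ge1$, then $\|G^\dagger\|\le\xi e\sqrt{2s}/(s+1)$ with probability at least $1-\xi^{-s}$ [13, Prop. 10.4].
- If $G$ is $d\times d$ and $1\le j\le d/2$, its $j$ smallest singular values are at most $c_1j/\sqrt d$ with probability at least $1-c_2e^{-c_3j^2}$, for absolute positive constants $c_i$. This is due to Szarek [19].

*Proof of the lower bound in Theorem II.2.* Put $\eta=\min\{a,b,k\}^{-1/2}$. The matrix $\operatorname{diag}(\mathrm{Id}_{2k},0)$ shows that $\Gamma(1.1k)\ge0.9$. We may thus assume that $\eta$ is below any prescribed absolute constant, and hence that $k$ is large.

Take $s=\lfloor k/5\rfloor$, with $4s$ light coordinates and $g=k-3s\in[2s,4s]$ heavy ones. Let $X_H,Y_H\in\mathbb R^{g\times s}$ and $X_L,Y_L\in\mathbb R^{4s\times s}$ have independent $\mathcal N(0,1/s)$ entries. For a large absolute constant $\kappa$, the following hold together with positive probability.

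1. All four matrices have norm at most $4$, and any $2s$ rows of one of them have smallest singular value at least $1/\kappa$.
2. For every integer $j$ with $\kappa\sqrt s\le j\le s/8$, each square submatrix of $Y_HX_H^T$ of order between $s/4$ and $s$ has at least $j$ singular values at most $\kappa j/s$.

Property 1 follows from the first two facts, with $\xi=32$ and a union bound over at most $4\cdot2^{4s}$ row sets. For property 2, condition on $Y_H$. A submatrix of order $d\le s$ is then the product of a $d\times d$ matrix of norm at most $\|Y_H\|$ and a $d\times d$ matrix with independent $\mathcal N(0,1/s)$ entries. Apply the third fact and a union bound over at most $s\cdot2^{8s}$ choices of submatrix and $j$.

Fix such matrices, and apply Lemma V.1 with $t=1.1k$ and
$$X=\begin{bmatrix}X_H\\ \eta X_L\end{bmatrix},\qquad Y=\begin{bmatrix}Y_H\\ \eta Y_L\end{bmatrix},\qquad B=YX^T .$$
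Here $\operatorname{rank}B=s$ and $\sigma_s(B)\ge\kappa^{-2}$. Since $k\le6s$, we have $0.4s\le\ell\le s$.

Let $j=\lceil3\kappa\eta s\rceil$. As $\eta\ge k^{-1/2}$, we have $\kappa\sqrt s\le j\lesssim\eta s$, and $j\le s/16$ because $\eta$ is small. We claim that $Q^TBP$ has at least $j$ singular values of size $O(\eta)$. Given this claim, (8) yields
$$\Gamma(1.1k)\gtrsim\frac{j}{s\eta^2}\gtrsim\frac1\eta,$$
which is the desired bound.

To prove the claim, let $I_0$ and $J_0$ be the sets of heavy coordinates of weight zero in $S$ and $T$, respectively.

Suppose first that $|I_0|\le\ell-j$. The vectors $u\in\mathcal U$ vanishing on $I_0$ form a space of dimension at least $j$. By (7), each satisfies $Su=Xc$ for some $c$, so its heavy part is $u_H=X_Hc$.

Since $m'\ge m/(12s)$, the light weights sum to at most $12s/a\le12s\eta^2$. At least $2s$ of them are therefore at most $6\eta^2$. On those coordinates, $|(X_Lc)_i|\le6\eta|u_i|$. Property 1 gives $\|c\|\le6\kappa\eta\|u\|$, whence
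$$\|Bu\|\le\|Y\|\,(4\|u_H\|+4\eta\|u\|)\lesssim\eta\|u\|.$$
This proves the claim in this case. The case $|J_0|\le\ell-j$ is symmetric.

Otherwise, (7) lets us choose the orthonormal bases $P$ and $Q$ so that each begins with $\ell-j$ heavy coordinate vectors. The leading block of $Q^TBP$ is then a square submatrix of $Y_HX_H^T$ of order $\ell-j\ge s/4$. By property 2, this block has norm at most $2\kappa j/s\lesssim\eta$ on a subspace of dimension $2j$. Extend those vectors by zeros, and require that the last $j$ rows of $Q^TBP$ annihilate them. This leaves a subspace of dimension at least $j$, and the claim follows. □

## VI. Perturbations of Low-Rank Matrices

We finish by returning to the noise model of [14]. Tildes denote submatrices of the observed matrix $\tilde A$.

**Corollary VI.1.** *Let $\tilde A=A+E$ with $\operatorname{rank}A\le k$ and $E$ arbitrary, and let $\delta$ be as in Theorem II.1. There are admissible indices, chosen without knowledge of $A$ or $E$ beyond their sum, such that*
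$$\|A-\tilde C\tilde U_k^\dagger\tilde R\|_F\le\big(1+(1+\delta)^{9/2}\sqrt{ab}\,\big)\|E\|_F .$$
*If $p,q\ge100k$, there is another such choice for which*
$$\|A-(\tilde C\tilde U^\dagger\tilde R)_k\|_F\lesssim\min\{a,b\}^{1/4}\|E\|_F .$$

*Proof.* If $\operatorname{rank}\tilde A\le k$, use an exact CUR decomposition of $\tilde A$. Otherwise apply the constructions of Section IV to $\tilde A$, noting that $\|\tilde A-\tilde A_k\|_F\le\|E\|_F$. For the second estimate, use in addition that $\|A-M_k\|_F\le2\|A-M\|_F$ for every matrix $M$. □

Thus the better rate is available to an approximation of rank at most $k$, provided the truncation is applied after the product is formed. The extra loss in Theorem II.1 comes from truncating the intersection.

These conclusions concern worst-case matrices and indices chosen with access to the whole observed matrix. They are consistent with the Gaussian experiments of [14]. They are also consistent with [16], where truncating the product is shown to be unstable for some *fixed* indices. We have not determined the order of $\Gamma(1.1k)$ when $\min\{a,b\}\gg k$, and our lower bound does not cover truncation ranks above $1.1k$.
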